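# A Short Proof of Asymptotic Normality for a Specification Test in Random Coefficient Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of asymptotic normality under the null for the functional form test of Breunig and Hoderlein. The proof consists of a finite sample projection inequality and a recursion for a characteristic function. It requires i.i.d. sampling, a fourth moment bound on the regression basis, and the original conditions on the conditional variance, the relative size of the two sieves, and their mean square biases. The original conditions on generalized inverses, on the coefficient basis, and on uniform approximation are not needed. For even weighting functions we obtain the original theorem with its original standardization. For general weighting functions, the variance must be computed from the even part of the weight, and an example shows that the theorem is false without this correction.

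**Keywords:** Specification testing, random coefficients, sieve minimum distance, characteristic function, quadratic forms.

*JEL classification:* C12, C14

## 1 Introduction

Random coefficients are a standard way of letting economic agents differ in ways that the researcher cannot observe. An outcome $Y$ is related to covariates $X$ by

$$Y=g(X,B), \tag{1.1}$$

where $g$ is known and $B$ is independent of $X$ with unknown density. Breunig and Hoderlein [2016], henceforth BH, test this specification by estimating the conditional characteristic function of $Y$ twice, once freely and once subject to (1.1). Their statistic $S_n$ is a weighted squared distance between the two estimates. Their main result, Theorem 2.1, states that $S_n$ is asymptotically normal under the null after standardization, whether or not the density of $B$ is identified.

The proof in BH controls the estimated sieve coefficients of that density. It uses perturbation theory for Moore–Penrose inverses, a concentration inequality for random matrices, and a martingale central limit theorem. None of these is needed. The statistic is a squared distance from a subspace, and both this subspace and the regression projection depend only on the covariates. Pythagoras' theorem and conditional second moments therefore reduce $nS_n$ to the squared norm of an i.i.d. sum, and no inverse of a random matrix has to be bounded. We then prove normality of that squared norm directly. Beyond elementary inequalities and Hilbert space geometry, we use only Slutsky's lemma and Lévy's continuity theorem.

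Our assumptions are implied by those of BH, but their statement needs one correction. They allow any strictly positive integrable weight. Their variance formula is right for even weights, including the standard normal density used in their simulations, but it can be too large otherwise. We prove the theorem for all weights with the correct variance, and we determine exactly when the original standardization is valid.

**Extensions.** Under the same assumptions, the argument covers vector valued outcomes. It also covers constrained sieve estimators, provided that the sieve approximation of the true density satisfies the constraint.

**Related Literature.** Apart from the authors' own, we know of no proof of this theorem. All references to BH, including the correction, concern the discussion paper of March 2016. We have not compared it with the journal version, Breunig and Hoderlein [2018].

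Reducing a series based statistic to a quadratic form is a familiar strategy; see Hong and White [1995]. Closest to our first step is Korolev [2018], who uses the projection property of series estimators to remove estimation error in nested conditional mean models. We use the same idea for function valued residuals and two subspaces that need not be nested. The Frobenius norm bound for the Gram matrix is as in Newey [1997].

Limit theorems for the resulting kind of quadratic form are given by Hall [1984] and de Jong [1987] and, for vectors of growing dimension, by Xu, Zhang and Wu [2014] and Peng and Schick [2018]. We invoke none of them. Our lemma uses the martingale decomposition found in Hall [1984] and BH, together with the classical term by term expansion of Lindeberg and Lévy (see Hall and Heyde [1980] for background). This method is not new. It is especially short here because each conditional variance concentrates on its own.

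**Overview of Paper.** Section 2 gives the statistic, the assumptions and the results. Section 3 contains the extensions and Section 4 concludes. Proofs are in the appendix.

## 2 The Test Statistic and its Null Distribution

### 2.1 The Hypothesis and the Statistic

The null hypothesis $H_{\mathrm{mod}}$ is that (1.1) holds for some $B$ with a density $f_B$. Write

$$\varphi(x,t)=E[e^{itY}\mid X=x],\qquad (\mathcal F_gf)(x,t)=\int e^{itg(x,b)}f(b)\,db .$$

If $H_{\mathrm{mod}}$ holds and $B$ is independent of $X$, then $\varphi=\mathcal F_gf_B$.

Let $p=(p_1,\dots,p_m)'$ be a vector of $m=m_n$ real basis functions. The unrestricted estimator $\widehat\varphi(\cdot,t)$ is the least squares fit of $e^{itY_j}$ on $p(X_j)$, $j=1,\dots,n$. Let $\mathcal B_n$ be the span of $k=k_n\ge1$ integrable functions $q_1,\dots,q_k$. The coefficients may be taken real or complex. For a strictly positive integrable weight $\varpi$, the statistic of BH is given by

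$$nS_n=\min_{f\in\mathcal B_n}\sum_{j=1}^n\int\big|\widehat\varphi(X_j,t)-(\mathcal F_gf)(X_j,t)\big|^2\varpi(t)\,dt. \tag{2.1}$$

The fitted values and the minimum are well defined even if the coefficients are not unique. Rescaling $\varpi$ changes neither the assumptions nor the standardized statistics below, so we take $\int\varpi(t)dt=1$.

### 2.2 Assumptions for Inference

Let $P_n=E[p(X)p(X)']$ and $\|\phi\|_\varpi^2=\int E|\phi(X,t)|^2\varpi(t)dt$. Define the residual and the orthonormalized basis by

$$\delta(t)=e^{itY}-\varphi(X,t),\qquad u(x)=P_n^{-1/2}p(x).$$

We write $\delta_j$ for the residual of observation $j$.

**Assumption 1.** *$B$ and $X$ are independent.*

**Assumption 2.** *(i) The pairs $(Y_j,X_j)$ are i.i.d. copies of $(Y,X)$, and $P_n$ is finite and nonsingular. (ii) $\kappa_n^2\equiv n^{-1}E\|u(X)\|^4\to0$.*

Assumption 2 of BH requires that the smallest eigenvalue of $P_n$ be at least a constant times $\lambda_n$, that $\sup_x\|p(x)\|^2=O(m)$, and that $m^2\log n=o(n\lambda_n)$. Then $\sup_x\|u(x)\|^2=O(m/\lambda_n)$. Since $E\|u(X)\|^2=m$, it follows that $\kappa_n^2=O(m^2/(n\lambda_n))\to0$. Thus their assumption implies ours, even without the logarithm.

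**Assumption 3.** *For some $c>0$, $E\big[|\int\delta(t)\varpi(t)dt|^2\,\big|\,X\big]\ge c$ almost surely.*

**Assumption 4.** *(i) Some $f_n\in\mathcal B_n$ satisfies $n\|\mathcal F_g(f_n-f_B)\|_\varpi^2=o(\sqrt m)$. (ii) Some function of the form $\varphi_n(x,t)=p(x)'\beta_n(t)$ satisfies $n\|\varphi_n-\varphi\|_\varpi^2=o(\sqrt m)$. (iii) $k=o(\sqrt m)$.*

Assumptions 1 and 3 are those of BH. Assumption 4 keeps parts (i)–(iii) of their Assumption 4, without the supremum norm bound in (ii). It drops their part (iv), on generalized inverses and ranks, and their part (v), a Bessel inequality for the $q_l$. Note that (iii) forces $m\to\infty$.

**Definition 1.** *Let $\varpi_e(t)=(\varpi(t)+\varpi(-t))/2$. For a weight $w$, put*

$$\mathcal V_n(w)=\iint\Big\|E\big[\delta(s)\overline{\delta(t)}\,u(X)u(X)'\big]\Big\|_F^2\,w(s)w(t)\,ds\,dt,$$

*where $\|\cdot\|_F$ is the Frobenius norm. Define*

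$$\mu_n=\int E\big[|\delta(t)|^2\|u(X)\|^2\big]\varpi(t)dt,\qquad \varsigma_n^2=\mathcal V_n(\varpi),\qquad \sigma_n^2=\mathcal V_n(\varpi_e).$$

The constants $\mu_n$ and $\varsigma_n$ are the ones that BH denote by $\mu_{m_n}$ and $\varsigma_{m_n}$. If $\varpi$ is even, then $\sigma_n=\varsigma_n$.

### 2.3 The Asymptotic Distribution under the Null Hypothesis

Let $\mathbb H$ be the space of complex functions that are square integrable with respect to $\varpi$. We regard it as a *real* Hilbert space with inner product

$$\langle a,b\rangle=\operatorname{Re}\int a(t)\overline{b(t)}\varpi(t)dt .$$

Its powers carry the sum of the coordinatewise inner products. The first result compares $nS_n$ with the squared norm of

$$W=n^{-1/2}\sum_{j=1}^nu(X_j)\delta_j\in\mathbb H^m .$$

**Proposition 1.** *Let Assumption 2(i) hold. For any $f_n\in\mathcal B_n$ and any $\varphi_n(x,t)=p(x)'\beta_n(t)$, put $\rho_n=\sqrt n\,(\|\varphi-\varphi_n\|_\varpi+\|\varphi-\mathcal F_gf_n\|_\varpi)$. Then*

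$$E\big|nS_n-\|W\|^2\big|\le 2k+2\rho_n+\rho_n^2+\kappa_n\sqrt m .$$

Under the null and our assumptions, each term on the right is $o(\sqrt m)$. This is negligible relative to the fluctuations of $\|W\|^2$, which leads to the main result.

**Theorem 2.1.** *Let $H_{\mathrm{mod}}$ and Assumptions 1–4 hold. Then*

$$\frac{nS_n-\mu_n}{\sqrt2\,\sigma_n}\xrightarrow{d}\mathcal N(0,1). \tag{2.2}$$

*Moreover, $\sigma_n\le\varsigma_n$, and the conclusion of BH,*

$$\frac{nS_n-\mu_n}{\sqrt2\,\varsigma_n}\xrightarrow{d}\mathcal N(0,1), \tag{2.3}$$

*holds if and only if $\sigma_n/\varsigma_n\to1$. In particular, it holds whenever $\varpi$ is even.*

The theorem thus covers every case in which the original statement is true. The following example, which plays no part in the proof, shows that the distinction between (2.2) and (2.3) cannot be avoided.

**Example 1** (A weight that is not even). Let $g(x,b)=b$, let $B$ be standard normal, and let $X$ be uniform on $[0,1]$ and independent of $B$. Let $\varpi$ be the $\mathcal N(1,1)$ density. With the sieves given in the appendix, all assumptions of Theorem 2.1 in BH hold, yet the left side of (2.3) converges to $\mathcal N(0,\theta^2)$ for some $\theta<1$.

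**Remark 2.1** (Source of the discrepancy). The quadratic form involves only the real part of a complex kernel $h$, defined in (A.4) below. The proof of Lemma 6.2 in BH computes its variance from $E|h|^2$ instead of $E(\operatorname{Re}h)^2$. For even weights $h$ is real, so the two agree.

## 3 Extensions

### 3.1 Constrained Sieve Estimators

One may want the estimated density to be nonnegative or to integrate to one. Such constraints do not affect the limit if $f_n$ satisfies them.

**Corollary 3.1.** *Under the conditions of Theorem 2.1, its conclusions remain true if the criterion in (2.1) is evaluated at any estimator in $\mathcal B_n$ whose criterion value is at most that of $f_n$.*

### 3.2 Systems of Equations

If $Y\in\mathbb R^d$, replace $tY$ by $t'Y$ and $tg$ by $t'g$, and let $\varpi$ be a weight on $\mathbb R^d$. The proofs never use the dimension of $t$. Hence Proposition 1 and Theorem 2.1 hold as stated for the systems discussed in Section 3.2 of BH.

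## 4 Conclusion

Under Assumptions 1–4, the null distribution of the functional form test can be derived without studying the estimated density of the random coefficients. The restricted sieve enters only through its dimension and its approximation error. This explains why neither identification nor the conditioning of the inverse problem matters for the limit.

## Mathematical Appendix

We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for all large $n$, with $C$ independent of $n$ and of the index $j$. The symbol $E_X$ denotes expectation given $X_1,\dots,X_n$. Real matrices act on vectors with entries in $\mathbb H$ in the usual way.

### Proofs of Section 2.

**Proof of Proposition 1.** We may assume that $\rho_n$ and $\kappa_n$ are finite. Identify a function $\phi(x,t)$ with the vector $(\phi(X_j,\cdot))_{j\le n}\in\mathbb H^n$, and let $\boldsymbol\delta=(\delta_j)_{j\le n}$. Given the covariates, the $\delta_j$ are independent and centered, and

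$$E_X\|\delta_j\|^2=\int\big(1-|\varphi(X_j,t)|^2\big)\varpi(t)dt\le1 .$$

Hence, for $v\in\mathbb H^n$ and $e\in\mathbb R^n$ that depend only on the covariates,

$$E_X\langle\boldsymbol\delta,v\rangle^2\le\|v\|^2,\qquad E_X\|e'\boldsymbol\delta\|^2\le\|e\|^2. \tag{A.1}$$

Let $U$ be the $n\times m$ matrix with rows $n^{-1/2}u(X_j)'$, and let $\Pi$ be the orthogonal projection matrix onto its column space. Then $W=U'\boldsymbol\delta$ and $\widehat\varphi=\Pi(\varphi+\boldsymbol\delta)$. Let $Q$ be the orthogonal projection of $\mathbb H^n$ onto $\mathcal F_g\mathcal B_n$, a subspace of real dimension at most $2k$. Both projections depend only on the covariates.

*Step 1: from $nS_n$ to $\|\Pi\boldsymbol\delta\|^2$.* Put $r=(I-Q)\Pi\varphi$. By (2.1) and Pythagoras' theorem,

$$nS_n=\|(I-Q)\Pi\boldsymbol\delta+r\|^2=\|\Pi\boldsymbol\delta\|^2-\|Q\Pi\boldsymbol\delta\|^2+2\langle\boldsymbol\delta,\Pi r\rangle+\|r\|^2. \tag{A.2}$$

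If $(v_l)$ is an orthonormal basis of the range of $Q$, then (A.1) gives

$$E_X\|Q\Pi\boldsymbol\delta\|^2=\sum_lE_X\langle\boldsymbol\delta,\Pi v_l\rangle^2\le2k .$$

Orthogonal projections are contractions and give best approximations, so

$$\|r\|\le\|\Pi\varphi-\varphi\|+\|(I-Q)\varphi\|\le\|\varphi-\varphi_n\|+\|\varphi-\mathcal F_gf_n\| .$$

Thus $E\|r\|^2\le\rho_n^2$, and (A.1) gives $E|\langle\boldsymbol\delta,\Pi r\rangle|\le\rho_n$. Altogether,

$$E\big|nS_n-\|\Pi\boldsymbol\delta\|^2\big|\le2k+2\rho_n+\rho_n^2 .$$

*Step 2: from $\|\Pi\boldsymbol\delta\|^2$ to $\|W\|^2$.* Write $UU'=\sum_l\gamma_le_le_l'$ with orthonormal $e_l\in\mathbb R^n$ and $\gamma_l>0$. Then $\Pi=\sum_le_le_l'$, so

$$\|\Pi\boldsymbol\delta\|^2-\|W\|^2=\sum_l(1-\gamma_l)\|e_l'\boldsymbol\delta\|^2 .$$

The $\gamma_l$ are also the nonzero eigenvalues of the $m\times m$ matrix $U'U$. By (A.1) and the Cauchy–Schwarz inequality,

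$$E\big|\|\Pi\boldsymbol\delta\|^2-\|W\|^2\big|\le E\sum_l|1-\gamma_l|\le\big(m\,E\|U'U-I\|_F^2\big)^{1/2}\le\kappa_n\sqrt m. \tag{A.3}$$

The last inequality holds because $U'U$ is the average of the i.i.d. matrices $u(X_j)u(X_j)'$, which have mean $I$ and Frobenius norm $\|u(X_j)\|^2$. Adding the bounds from the two steps proves the claim. $\square$

**Proof of Theorem 2.1.** Since $\varphi=\mathcal F_gf_B$, Assumption 4 gives $\rho_n^2=o(\sqrt m)$ and $k=o(\sqrt m)$. As $\kappa_n\to0$, Proposition 1 yields

$$nS_n=\|W\|^2+o_p(\sqrt m).$$

We apply Lemma A.1 below to the centered summands $\xi_j=n^{-1/2}u(X_j)\delta_j$ of $W$. Since $|\delta(t)|\le2$, we have $nE\|\xi_1\|^4\le16\kappa_n^2\to0$.

Let $\Sigma$ be the covariance operator of $W$. From $E[\|\delta\|^2|X]\le1$ and $E[u(X)u(X)']=I$ we get $\operatorname{tr}\Sigma=\mu_n\le m$ and, for $v\in\mathbb H^m$,

$$\langle v,\Sigma v\rangle=E\langle\delta,u(X)'v\rangle^2\le E\|u(X)'v\|^2=\|v\|^2 .$$

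For the lower bound on $\operatorname{tr}\Sigma^2$, take the $2m$ orthonormal vectors $v\in\mathbb H^m$ that have the constant function $1$ or $i$ in one coordinate and zero elsewhere. By Assumption 3,

$$\sum_v\langle v,\Sigma v\rangle=E\Big[\|u(X)\|^2\,\Big|\int\delta(t)\varpi(t)dt\Big|^2\Big]\ge cm .$$

Hence $\operatorname{tr}\Sigma^2\ge\sum_v\langle v,\Sigma v\rangle^2\ge c^2m/2$, and the lemma applies.

It remains to identify $\operatorname{tr}\Sigma^2$. Put

$$h_w=u(X_1)'u(X_2)\int\delta_1(t)\overline{\delta_2(t)}\,w(t)\,dt,\qquad h=h_\varpi. \tag{A.4}$$

Expanding the square and using independence gives $E|h_w|^2=\mathcal V_n(w)$. Since $\delta(-t)=\overline{\delta(t)}$, we have $h_{\varpi_e}=\operatorname{Re}h=n\langle\xi_1,\xi_2\rangle$. Therefore

$$\operatorname{tr}\Sigma^2=n^2E\langle\xi_1,\xi_2\rangle^2=E(\operatorname{Re}h)^2=\sigma_n^2\le E|h|^2=\varsigma_n^2. \tag{A.5}$$

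Lemma A.1 and $\sigma_n\gtrsim\sqrt m$ now give (2.2). Along any subsequence on which $\sigma_n/\varsigma_n\to\theta\in[0,1]$, the left side of (2.3) converges to $\mathcal N(0,\theta^2)$. This proves the stated equivalence. $\square$

**Verification of Example 1.** Take $m=\lfloor n^{1/3}\rfloor$, $k=\lfloor m^{1/4}\rfloor$, and the orthonormal cosine basis on $[0,1]$ with $p_1=1$. Let $q_1$ be the standard normal density. Let $q_2,q_3,\dots$ be real, even Schwartz functions of unit $L^2$ norm whose Fourier transforms have disjoint supports in $[-1,1]$. The latter functions are orthonormal by Plancherel's theorem.

Assumptions 1 and 2 of BH hold with $\lambda_n=1$. Assumption 3 holds because $\int e^{itY}\varpi(t)dt=e^{iY-Y^2/2}$ is nondegenerate and independent of $X$. Their Assumption 4(i)–(iii) holds with zero approximation errors, and 4(v) follows from Bessel's inequality.

Their Assumption 4(iv) requires the population Gram matrix of the $\mathcal F_gq_l$ to have a bounded generalized inverse and, with probability tending to one, the same rank as its sample version. Here these functions are real and do not depend on $x$, so the two matrices coincide. Let $F=\sum_{l\le k}b_l\mathcal F_gq_l$. Integrating over $|t|>1$ gives $|b_1|\lesssim\|F\|$. Since $\varpi$ is bounded below on $[-1,1]$, we also have

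$$\sum_{l\ge2}|b_l|^2\lesssim\|F-b_1\mathcal F_gq_1\|^2\lesssim\|F\|^2 .$$

The eigenvalues of the Gram matrix are thus bounded away from zero, which gives 4(iv).

In this model $h=u(X_1)'u(X_2)K(Y_1,Y_2)$, where

$$K(y,z)=\int\big(e^{ity}-e^{-t^2/2}\big)\big(e^{-itz}-e^{-t^2/2}\big)\varpi(t)dt .$$

By (A.5) and independence, $\sigma_n^2/\varsigma_n^2=E(\operatorname{Re}K)^2/E|K|^2\equiv\theta^2$ for every $n$. The continuous function $\operatorname{Im}K(y,z)$ equals $\sin(y-z)e^{-(y-z)^2/2}$ plus a function of $y$ plus a function of $z$. Its mixed partial derivative is not identically zero, so neither is $\operatorname{Im}K$. Since $(Y_1,Y_2)$ has full support, $\theta<1$. The claim follows from (2.2). $\square$

### Proofs of Section 3.

**Proof of Corollary 3.1.** The new criterion value lies between $nS_n$ and

$$\|\widehat\varphi-\mathcal F_gf_n\|^2=\|\Pi\boldsymbol\delta\|^2+2\langle\boldsymbol\delta,\Pi\tilde r\rangle+\|\tilde r\|^2,\qquad \tilde r=\Pi\varphi-\mathcal F_gf_n .$$

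As in Step 1 above, $E\|\tilde r\|^2\le\rho_n^2$. By (A.1) and (A.3), the upper bound equals $\|W\|^2+o_p(\sqrt m)$. So does the lower bound, and the proof of Theorem 2.1 applies. $\square$

### Technical Appendix.

**Lemma A.1.** *For each $n$, let $\xi_1,\dots,\xi_n$ be i.i.d. centered elements of a separable real Hilbert space, where the law and the space may depend on $n$. Let $\Sigma$ be the covariance operator of their sum, so that $\langle v,\Sigma v\rangle=nE\langle\xi_1,v\rangle^2$. Suppose that, for some $m\to\infty$,*

$$\|\Sigma\|\le1,\qquad\operatorname{tr}\Sigma\le m,\qquad\sigma^2\equiv\operatorname{tr}\Sigma^2\gtrsim m,\qquad\eta^2\equiv nE\|\xi_1\|^4\to0 .$$

*Then $\big(\|\sum_j\xi_j\|^2-\operatorname{tr}\Sigma\big)/(\sqrt2\sigma)\xrightarrow{d}\mathcal N(0,1)$.*

*Proof.* Let $W_j=\xi_1+\dots+\xi_j$ and $W_0=0$. For $A\in\{I,\Sigma\}$,

$$\langle W_j,AW_j\rangle=\sum_{a\le j}\langle\xi_a,A\xi_a\rangle+2\sum_{a<b\le j}\langle\xi_a,A\xi_b\rangle .$$

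The summands are pairwise uncorrelated because the $\xi_a$ are independent and centered. Also, $E\langle\xi_1,A\xi_2\rangle^2\le n^{-1}E\|\xi_2\|^2\le m/n^2$. Hence

$$E\langle W_j,AW_j\rangle=\frac jn\operatorname{tr}(A\Sigma),\qquad\operatorname{Var}\langle W_j,AW_j\rangle\le\eta^2+2m. \tag{A.6}$$

Put $Z_j=\sqrt2\,\sigma^{-1}\langle\xi_j,W_{j-1}\rangle$. Then

$$\frac{\|W_n\|^2-\operatorname{tr}\Sigma}{\sqrt2\sigma}=\sum_{j=1}^nZ_j+\frac{\sum_j\|\xi_j\|^2-\operatorname{tr}\Sigma}{\sqrt2\sigma}.$$

The last term is centered with variance at most $\eta^2/(2\sigma^2)\to0$, so it suffices to treat $\sum_jZ_j$.

Given $\xi_1,\dots,\xi_{j-1}$, the variable $Z_j$ has mean zero and variance $V_j=2\langle W_{j-1},\Sigma W_{j-1}\rangle/(n\sigma^2)$. By (A.6) with $A=\Sigma$,

$$a_j\equiv EV_j=\frac{2(j-1)}{n^2},\qquad E|V_j-a_j|\lesssim\frac1{n\sqrt m}.$$

For fixed $v$, the Cauchy–Schwarz inequality gives

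$$E|\langle\xi_1,v\rangle|^3\le\big(E\langle\xi_1,v\rangle^2\big)^{1/2}\big(E\|\xi_1\|^4\big)^{1/2}\|v\|^2\le\frac\eta n\|v\|^3 .$$

By (A.6) with $A=I$, we have $E\|W_{j-1}\|^4\lesssim m^2$. Consequently,

$$E|Z_j|^3\lesssim\frac{\eta\,E\|W_{j-1}\|^3}{n\sigma^3}\lesssim\frac\eta n .$$

Fix $s\in\mathbb R$ and let $\psi_j=E\exp(is(Z_1+\dots+Z_j))$, with $\psi_0=1$. Condition on $\xi_1,\dots,\xi_{j-1}$ and use $|e^{ix}-1-ix+x^2/2|\le|x|^3/6$ to obtain

$$\Big|\psi_j-\Big(1-\frac{s^2a_j}2\Big)\psi_{j-1}\Big|\le\frac{s^2}2E|V_j-a_j|+\frac{|s|^3}6E|Z_j|^3\lesssim\frac{m^{-1/2}+\eta}n .$$

For $n\ge s^2$, the factors $1-s^2a_j/2$ lie in $[0,1]$. Iterating therefore gives

$$\Big|\psi_n-\prod_{j=1}^n\Big(1-\frac{s^2a_j}2\Big)\Big|\lesssim m^{-1/2}+\eta\to0 .$$

Since $\sum_ja_j=1-1/n$ and $\max_ja_j\le2/n$, the product tends to $e^{-s^2/2}$. Lévy's continuity theorem completes the proof. $\square$
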